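\documentclass{elsarticle}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\SK}{\mathcal{S}_K}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nit}{\mathcal{N}}
\newcommand{\dt}{\tau}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The critical regularization parameter of the forward-backward sweep iteration for optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu \& Frank (\emph{J.~Comput.~Appl.~Math.}, 2021) showed that the regularized forward-backward sweep converges under symplectic Runge-Kutta discretization if its parameter $\rho$ is large enough, and they reported numerical evidence for a critical value of $\rho$. For methods with positive weights and small step size, we determine the worst case critical value exactly under their Lipschitz hypotheses. Below it the iteration can cycle. In the small step limit it is asymptotic to $(\frac12+\frac1{4K})e^{2KT}$ as the horizon $T$ grows, where $K$ is the Lipschitz constant. In the same regime, on strongly convex problems with bounded control derivatives, the best fixed $\rho$ needs of the order of $e^{4KT}$ sweeps in the worst case. Weighting the two penalty terms separately lowers this to $e^{2KT}$, and no further. Finally, for the double well example of Liu \& Frank, the least $\rho$ for which the optimal control is linearly stable grows like $\exp(\frac{5-\sqrt5}{10}T+o(T))$.
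\end{abstract}

\end{frontmatter}

Li et al.~\cite{LiChTaE18} stabilized the forward-backward sweep for Pontryagin's maximum principle by penalizing, with a weight $\rho$, the defects that a new control creates in the state and adjoint equations. Liu and Frank \cite{LiFr21} carried the convergence proof over to symplectic Runge-Kutta pairs. Both results require $\rho$ to exceed an unspecified constant. In the experiments of \cite{LiFr21}, on a damped oscillator in a double well, the iteration failed for $\rho=50$, took 4206 sweeps for $\rho=100$, and was slower still for $\rho=200$. The authors suggested that there is a critical value of $\rho$. In this paper we ask how small $\rho$ may be in their theorem, and how fast the iteration can then be.

The convergence results known to us give sufficient conditions. The unregularized sweep, or method of successive approximations \cite{ChLy82}, converges on short intervals \cite{McMoHa12} and for sufficiently contracting dynamics \cite{SmBu22}. Variants with a proximal term in the control go back to \cite{SaSh80,Bo86}, and also require a sufficiently large weight. The proof in \cite{LiFr21} bounds the increment of the adjoint with a factor of order $e^{3KT}$, which is then squared, so the weight that it certifies is at least of order $e^{6KT}$. It is also well known that unstable dynamics make single shooting ill conditioned; see \cite{Ri20} for exponential upper bounds on the curvature of the cost. We are not aware of a sharp threshold, or of matching upper and lower bounds on the rate, for the regularized sweep.

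After recalling the setting (\S\ref{sec:background}), we prove three results. In Section \ref{sec:critical} we find the exact threshold for the problem class of \cite{LiFr21}, for every Runge-Kutta method with positive weights and every sufficiently small step size. It is the largest eigenvalue of an explicit quadratic form. In Section \ref{sec:rate} we find the worst case number of sweeps, up to a constant factor, for fixed weights, long horizons and strongly convex problems with bounded control derivatives. On one such problem the sweep needs the \emph{square} of the condition number of the cost, whatever the value of $\rho$. Giving the adjoint defect its own weight removes this loss. In Section \ref{sec:well} we show that exponential growth of the critical value already occurs in the double well example of \cite{LiFr21}, and we compute the exponent.

\section{Background\label{sec:background}}
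In this section we fix the class of problems, the discretization and the iteration. They are those of \cite{LiFr21}, except that we allow two weights in the regularization.

\subsection{The optimal control problem}
A state $x(t)\in\R^d$ is steered by a control $u(t)\in\U\subset\R^m$ so as to minimize
\[
 J[u]=\Phi(x(T))+\int_0^T h(x,u)\,dt,\qquad \dot x=f(x,u),\quad x(0)=\xi .
\]
Norms are Euclidean, or induced by the Euclidean norm. For $K>0$, let $\PK$ be the class of problems, with arbitrary $d$, $m$ and $\U$, in which each of the functions $\phi=\Phi$, $\phi=f(\cdot,u)$ and $\phi=h(\cdot,u)$, $u\in\U$, is twice continuously differentiable and satisfies
\begin{equation}\label{Lip}
 \|\phi(x)-\phi(x')\|+\|\phi_x(x)-\phi_x(x')\|\le K\|x-x'\| .
\end{equation}
This is hypothesis (3) of \cite{LiFr21}. It holds if $\|\phi_x\|+\|\phi_{xx}\|\le K$ everywhere. Conversely, letting $x'$ tend to $x$ in a direction $y$, we see that $\|\phi_x\|\le K$, $\|\phi_{xx}\|\le K$ and
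\begin{equation}\label{tradeoff}
 \|f_{xx}[y,y]\|\le\left(K\|y\|-\|f_xy\|\right)\|y\| .
\end{equation}

\subsection{Symplectic Runge-Kutta pairs in reduced notation}
Fix an $s$-stage Runge-Kutta method with matrix $A=(a_{ij})$ and weights $b_i>0$, $\sum_ib_i=1$. Throughout Sections \ref{sec:critical} and \ref{sec:rate} the step size $\dt=T/N$ satisfies
\begin{equation}\label{step}
 \dt(1+K)\le\dt_0 ,
\end{equation}
where $\dt_0>0$ is a small constant that depends only on $A$ and $b$. Given $x$ and stage controls $u=(U_1,\dots,U_s)\in\U^s$, the equations $X_i=x+\dt\sum_ja_{ij}f(X_j,U_j)$ then have a unique solution, which is twice continuously differentiable in $x$. Following Hager \cite{Hager00}, put
\[
 f^\dt(x,u)=\sum_i b_if(X_i,U_i),\qquad h^\dt(x,u)=\sum_ib_ih(X_i,U_i),\qquad H^\dt=\lambda\cdot f^\dt-h^\dt .
\]
A discrete control $\B u=(u_0,\dots,u_{N-1})$ determines a state, an adjoint and a cost:
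\begin{align}
 x_{n+1}&=x_n+\dt f^\dt(x_n,u_n),& x_0&=\xi,\label{state}\\
 \lambda_n&=\lambda_{n+1}+\dt H^\dt_x(x_n,\lambda_{n+1},u_n),&\lambda_N&=-\Phi_x(x_N),\label{adjoint}\\
 J^\dt[\B u]&=\Phi(x_N)+\dt\sum_n h^\dt(x_n,u_n).\notag
\end{align}
Sums over $n$ always run from $0$ to $N-1$. Equations \eqref{state}--\eqref{adjoint} are the symplectic pair formed by $a_{ij}$ and $\tilde a_{ij}=b_j-b_ja_{ji}/b_i$, see \cite{Hager00,SanzSerna16,LiFr21}. When the data are differentiable in $u$, we have $\partial J^\dt/\partial u_n=-\dt H^\dt_u(x_n,\lambda_{n+1},u_n)$.

\subsection{The regularized sweep with two weights}
Let $x_n$ and $\lambda_n$ belong to $\B u$. For $v\in\U^s$ write $\Delta_nf=f^\dt(x_n,v)-f^\dt(x_n,u_n)$, and define $\Delta_nh$, $\Delta_nH$ and $\Delta_nH_x$ in the same way, with $x_n$ and $\lambda_{n+1}$ held fixed. One sweep replaces $\B u$ by a control $\B v$ with
\begin{equation}\label{sweep}
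 v_n\in\arg\max_{v\in\U^s}\Theta_n(v),\qquad
 \Theta_n(v)=\Delta_nH-\frac\rho2\|\Delta_nf\|^2-\frac\sigma2\|\Delta_nH_x\|^2 .
\end{equation}
Here $\rho,\sigma>0$, and the iteration of \cite{LiChTaE18,LiFr21} is the case $\sigma=\rho$. As in those papers, we suppose that the maxima are attained. Any maximizer may be chosen. Two residuals are attached to a sweep:
\[
 \Gap=\dt\sum_n\Theta_n(v_n),\qquad \mu=\dt\sum_n\Delta_nH .
\]
Since $\Theta_n(u_n)=0$, we have $0\le\Gap\le\mu$. The residual $\Gap$ vanishes exactly when $\B u$ itself solves \eqref{sweep}. In \cite{LiChTaE18,LiFr21}, convergence means that $\mu\to0$ along the iteration.

\section{The critical regularization parameter\label{sec:critical}}
In this section we determine all pairs $(\rho,\sigma)$ for which $\Gap$ tends to zero on every problem in $\PK$ whose cost is bounded below.

\subsubsection*{Notation and statement}
With $z=\dt K$ and $\B 1=(1,\dots,1)^T$, define
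\[
 \psi=(I-zA)^{-1}\B 1,\qquad \omega^T=b^T(I-zA)^{-1},\qquad R=1+z\,b^T\psi,\qquad Q=\sum_ib_i\psi_i^2 .
\]
Thus $R$ is the value at $z$ of the stability function. For the symplectic Euler method, $R=1+z$ and $Q=1$. In general $\psi_i=1+O(z)$, $\omega_i=b_i+O(z)$ and $R=1+z+O(z^2)$. By \eqref{step} we may therefore assume that
\begin{equation}\label{small}
 \psi_i>0,\quad\omega_i>0,\quad R-1\ge z/2,\quad z\le R^2-1\le3z,\quad Q\le2 .
\end{equation}
For $a\in\R^N$ let $r_0=0$ and $r_{n+1}=Rr_n+\dt a_n$, and set
\begin{equation}\label{Gamma}
 \Gamma(\sigma)=\max_{a\ne0}\ \frac{Kr_N^2+\dt\,(KQ+1/\sigma)\sum_nr_n^2}{\dt\sum_na_n^2}.
\end{equation}
The function $\Gamma$ is positive, continuous and nonincreasing. It has a unique fixed point $\rho_*=\Gamma(\rho_*)$, and $\rho\ge\Gamma(\rho)$ holds if and only if $\rho\ge\rho_*$.

\begin{theorem}\label{thm:critical}
Let $b_i>0$ for all $i$, and assume \eqref{step}.

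(a) If $\rho\ge\Gamma(\sigma)$, then every sweep, on every problem in $\PK$, satisfies $J^\dt[\B v]\le J^\dt[\B u]-\Gap$. If $\rho>\Gamma(\sigma)$, it also satisfies $J^\dt[\B v]\le J^\dt[\B u]-(1-\theta)\mu$, where $\theta<1$ does not depend on the problem. For $\sigma=\rho$ one may take $\theta=\rho_*/\rho$. In either case the corresponding residual is summable along the iteration if $J^\dt$ is bounded below.

(b) If $\rho<\Gamma(\sigma)$, there is a problem in $\PK$, with $C^\infty$ data, $d=4$ and $\U$ a simplex, for which the following holds on a nonempty relatively open set of initial controls. After the first sweep the state alternates between two distinct trajectories, $\Gap$ and $\mu$ stay above a positive constant, and $J^\dt$ increases infinitely often.
\end{theorem}

So $\rho_*$ is the critical value for the iteration of \cite{LiFr21}.

\subsubsection*{Estimates}
By \eqref{tradeoff}, a vector field that is curved in some direction cannot also stretch that direction at the full rate $K$. The next lemma, proved in the Appendix, transfers this fact to a Runge-Kutta step without any loss in the constants. The coefficients $a_{ij}$ may have either sign.

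\begin{lemma}\label{lem:step}
Consider a problem in $\PK$ and assume \eqref{step}. Let $P\ge K$ and $\|\lambda\|\le P$. Evaluate all derivatives at an arbitrary $x\in\R^d$ and $v\in\U^s$, and for $y\in\R^d$ put $y^+=y+\dt f^\dt_xy$. Then
\begin{align}
 \|y^+\|&\le R\|y\|,\label{one1}\\
 -\dt H^\dt_{xx}[y,y]&\le zQ\|y\|^2+P\left(R^2\|y\|^2-\|y^+\|^2\right),\label{one2}\\
 \|\lambda+\dt H^\dt_x\|&\le\min\{R\|\lambda\|+2z,\ R^2P+zQ\}.\label{one3}
\end{align}
\end{lemma}

\subsubsection*{Convergence at and above the critical value}
We show that any two controls $\B u$, $\B v$ and any $\sigma>0$ satisfy
\begin{equation}\label{descent}
 J^\dt[\B v]\le J^\dt[\B u]-\dt\sum_n\left(\Delta_nH-\frac{\Gamma(\sigma)}2\|\Delta_nf\|^2-\frac\sigma2\|\Delta_nH_x\|^2\right).
\end{equation}
This is a sharp form of Lemma 2 of \cite{LiChTaE18}, as discretized in \cite{LiFr21}. Nothing is assumed about the dependence on $u$, so we cannot interpolate between the controls. Instead we use the control $\B v$ throughout and switch on the defect gradually. For $0\le\eta\le1$ let
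\[
 x^\eta_{n+1}=x^\eta_n+\dt f^\dt(x_n^\eta,v_n)-(1-\eta)\dt\Delta_nf,\quad x_0^\eta=\xi,\qquad
 G(\eta)=\Phi(x^\eta_N)+\dt\sum_nh^\dt(x^\eta_n,v_n).
\]
Then $x^0$ and $x^1$ are the states of $\B u$ and $\B v$. Hence $G(0)=J^\dt[\B u]+\dt\sum_n\Delta_nh$ and $G(1)=J^\dt[\B v]$. The derivative $y_n=\partial_\eta x_n^\eta$ satisfies
\[
 y_0=0,\qquad y_{n+1}=y_n^++\dt\Delta_nf,\qquad y_n^+=y_n+\dt f^\dt_x(x^\eta_n,v_n)y_n .
\]
Let $r_n$ be generated by $a_n=\|\Delta_nf\|$. By \eqref{one1}, $\|y_n\|\le r_n$ for every $\eta$.

At $\eta=0$, the adjoint $\lambda_n$ of $\B u$ satisfies
\[
 \lambda_{n+1}\cdot y_{n+1}-\lambda_n\cdot y_n=\dt\left(\Delta_nH_x+h_x^\dt(x_n,v_n)\right)\cdot y_n+\dt\lambda_{n+1}\cdot\Delta_nf .
\]
Summation gives $G'(0)=-\dt\sum_n(\lambda_{n+1}\cdot\Delta_nf+\Delta_nH_x\cdot y_n)$, and so
\begin{equation}\label{first}
 G(0)+G'(0)\le J^\dt[\B u]-\dt\sum_n\Delta_nH+\dt\sum_n\|\Delta_nH_x\|\,r_n .
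\end{equation}
Next let $\lambda^\eta$ solve \eqref{adjoint} along $x^\eta$ with the control $\B v$. The same summation, applied to $\lambda_n^\eta\cdot\partial_\eta^2x_n^\eta$, gives
\[
 G''(\eta)=\Phi_{xx}(x^\eta_N)[y_N,y_N]-\dt\sum_nH^\dt_{xx}(x^\eta_n,\lambda^\eta_{n+1},v_n)[y_n,y_n].
\]
Define $P_N=K$ and $P_n=R^2P_{n+1}+zQ$. Then $P_n\ge K$, and $\|\lambda_n^\eta\|\le P_n$ by \eqref{one3}. With $d_n=R^2\|y_n\|^2-\|y_n^+\|^2$, estimate \eqref{one2} yields
\begin{equation}\label{second0}
 G''(\eta)\le K\|y_N\|^2+zQ\sum_n\|y_n\|^2+\sum_nP_{n+1}d_n .
\end{equation}
The last sum is compensated by the amount $e_n=r_n^2-\|y_n\|^2$ by which $y_n$ falls short of its majorant. Indeed, since $\|y_n^+\|\le Rr_n$,
\[
 e_{n+1}\ge(Rr_n+\dt a_n)^2-(\|y_n^+\|+\dt a_n)^2\ge R^2r_n^2-\|y_n^+\|^2=R^2e_n+d_n .
\]
Thus $P_{n+1}d_n\le P_{n+1}e_{n+1}-P_ne_n+zQe_n$. We sum this, use $e_0=0$ and substitute in \eqref{second0}, to find
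\begin{equation}\label{second}
 G''(\eta)\le Kr_N^2+\dt KQ\sum_nr_n^2 .
\end{equation}
Now $G(1)\le G(0)+G'(0)+\frac12\max G''$ and $\|\Delta_nH_x\|r_n\le\frac\sigma2\|\Delta_nH_x\|^2+\frac1{2\sigma}r_n^2$. Hence \eqref{descent} follows from \eqref{first}, \eqref{second} and \eqref{Gamma}.

The first assertion of Theorem \ref{thm:critical}(a) is immediate from \eqref{descent}. If $\rho>\Gamma(\sigma)$, choose $\theta\in(0,1)$ with $\theta\rho\ge\Gamma(\theta\sigma)$. For $\sigma=\rho$ the value $\theta=\rho_*/\rho$ will do. Using \eqref{descent} with $\theta\sigma$ in place of $\sigma$ gives $J^\dt[\B u]-J^\dt[\B v]\ge\mu-\theta(\mu-\Gap)\ge(1-\theta)\mu$. This proves (a).

\subsubsection*{Cycles below the critical value}
Let $\rho<\Gamma(\sigma)$. We build a problem on which each sweep reverses the sign of a maximizer of \eqref{Gamma}. A method with several stages could reverse only some of them and so damp the oscillation. Three auxiliary states will prevent this.

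\emph{Step 1: the extremal sequence.} By continuity, $\rho<\Gamma(\sigma)$ remains true when $K$ is replaced by some $K'\in(0,K)$. For the rest of this proof, $\Gamma$, $R$, $Q$, $\psi$ and $\omega$ refer to $K'$. Choose $c>1$ with $\Gamma(c\sigma)=c\rho$. Let $a$ attain the maximum defining $\Gamma(c\sigma)$. The matrix of the numerator has positive entries, so we may take all $a_n>0$. Put
\[
 g_n=\frac{r_n}{c\sigma},\qquad p_N=K'r_N,\qquad p_n=Rp_{n+1}+\dt(K'Qr_n+g_n).
\]
The derivative of the numerator with respect to $a_n$ is $2\dt p_{n+1}$. Therefore
\begin{equation}\label{eigen}
 p_{n+1}=c\rho\,a_n,\qquad r_n=c\sigma g_n .
\end{equation}

\emph{Step 2: one active stage.} Consider the scalar equation $\dot y=K'y+\alpha$ with running cost $K'y^2/2+\beta y$. Suppose that the input equals $(\alpha,\beta)$ at stage $j$ and vanishes at the other stages. Then
\begin{equation}\label{block}
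 f^\dt=\frac{R-1}{\dt}y+\omega_j\alpha,\qquad
 h^\dt=\frac{K'Q}2y^2+(\chi_j\alpha+b_j\psi_j\beta)y+q_j(\alpha,\beta),
\end{equation}
for some number $\chi_j$ and some quadratic form $q_j$. The linear map $L_j(\alpha,\beta)=(\omega_j\alpha,\ \chi_j\alpha+b_j\psi_j\beta)$ is invertible by \eqref{small}. Fix a stage $i$ of minimal weight and put $(\alpha_n,\beta_n)=L_i^{-1}(a_n,g_n)$.

\emph{Step 3: the problem.} Let $\U$ be the convex hull of the coordinate vectors of $\R^{2N+1}$. Name its vertices $o$ and $(n,\pm)$, $0\le n<N$. Define five linear functions of $u$ that vanish at $o$ and take at $(n,\pm)$ the values
\[
 \alpha=\pm\alpha_n,\quad\beta=\pm\beta_n,\quad\bar\alpha=\alpha_n,\quad\bar\beta=\beta_n,\quad\ell=(2/b_i)^n .
\]
The state is $x=(y,\bar y,\hat y,w)$, with $\xi=0$, and the data are
\begin{gather*}
 \dot y=K'y+\eta\,\alpha(u),\qquad\dot{\bar y}=K'\bar y+\bar\alpha(u),\qquad\dot{\hat y}=K'\hat y,\qquad\dot w=\ell(u),\\
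 h=K'\vartheta(y)+\eta\,\beta(u)y+\eps\sin(\hat y)\,\zeta\big(K'\bar y+\bar\beta(u)\big)-M\|u\|^2,\qquad\Phi=K'\vartheta(y).
\end{gather*}
Here $\zeta$ is smooth with compact support, and equals the identity on an interval containing all values that its argument takes at the stages of discrete trajectories. The smooth function $\vartheta$ equals $y^2/2$ near $0$ and satisfies $|\vartheta'|\le\eps$ and $|\vartheta''|\le1$. We choose first $\eps>0$ small, then $\eta>0$ small, then $M$ large.

The Jacobian $f_x$ is constant with norm $K'$. For $\phi=h$ and $\phi=\Phi$ we have $\|\phi_x\|+\|\phi_{xx}\|\le K'+O(\eps+\eta)$. So the problem lies in $\PK$. For every control, the stage values of $y$ are $O(\eta)$, so they lie where $\vartheta$ is quadratic. The stage values of $\hat y$ vanish, and hence so do the $\bar y$- and $w$-components of the adjoint. Thus the auxiliary states contribute nothing to $\Delta_nH$. They act only through the penalty.

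Call stage $j$ \emph{admissible at step $n$} if $b_j=b_i$ and $L_j(\alpha_n,\beta_n)=(a_n,g_n)$. Stage $i$ is always admissible. Let $\A_\pm$ be the finite set of controls that, at each step $n$, take the value $(n,\pm)$ at one admissible stage and the value $o$ at all other stages. By \eqref{block}, for $\B u\in\A_\pm$ the $y$-components of $x_n$ and $\lambda_n$ are $\pm\eta r_n$ and $\mp\eta p_n$.

\emph{Step 4: a sweep maps $\A_\pm$ into $\A_\mp$.} The state and adjoint do not depend on $M$. For large $M$ the function $\Theta_n$ is therefore strictly convex on $\U^s$, for every $\B u$, and its maximizers are vertices of $\U^s$. On these vertices the term containing $M$ cancels, and $\Delta_nH=O(\eta^2)$.

Let $\B u\in\A_+$. Consider the $w$- and $\bar y$-components of $\Delta_nf$ and the $\hat y$-component of $\Delta_nH_x$. At the vertices they take finitely many values, which are independent of $\eta$. If one of them is nonzero, then $\Theta_n(v)<0=\Theta_n(u_n)$ for small $\eta$. So all three vanish at a maximizer $v=(V_1,\dots,V_s)$.

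The first condition reads $\sum_lb_l\,\ell(V_l)=b_i(2/b_i)^n$. Stages with labels $(n',\pm)$, $n'<n$, contribute at most half of this in total. So some stage $j$ has a label $(n',\pm)$ with $n'\ge n$. Since $b_i$ is minimal, it follows that $n'=n$, that $b_j=b_i$, and that $V_l=o$ for $l\ne j$. The computation in \eqref{block} also gives the other two components, and their vanishing says that $L_j(\alpha_n,\beta_n)=(a_n,g_n)$. Thus $j$ is admissible.

It remains to find the sign. For an admissible $j$, let $v^\pm$ take the value $(n,\pm)$ at stage $j$ and $o$ elsewhere. As $q_j$ is even, \eqref{block} and \eqref{eigen} give
\begin{align*}
 \Theta_n(v^-)-\Theta_n(v^+)&=2\eta^2(p_{n+1}a_n+r_ng_n)-2\eta^2(\rho a_n^2+\sigma g_n^2)\\
 &=2(c-1)\eta^2(\rho a_n^2+\sigma g_n^2)>0 .
\end{align*}
Hence $\B v\in\A_-$. Taking $v^+=u_n$ shows also that $\Gap\ge2(c-1)\eta^2\rho\dt\sum_na_n^2$. The case $\B u\in\A_-$ is symmetric.

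The comparisons that exclude the other vertices are strict and finite in number. They therefore persist for $\B u$ near $\A_+$. They also persist if we add to $h$ a small multiple of the linear function that equals $\pm1$ at $(n,\pm)$ and $0$ at $o$. For all but finitely many such multiples, the finite sets $J^\dt[\A_+]$ and $J^\dt[\A_-]$ are disjoint. The cost then changes at every sweep within a finite set, so it increases infinitely often. This proves (b).

{\bf Remark.} {\it The key inequality of \cite{LiFr21} is \eqref{descent} with one constant $C$ in front of both squares, and it implies $\mu\to0$ for $\rho>2C$. By Theorem \ref{thm:critical}, the least constant valid on $\PK$ is $C=\rho_*/2$. The example in (b) has a Hamiltonian that is convex in $u$, so smaller classes of problems may have smaller thresholds.}

\subsubsection*{The size of the critical value}
Put $S_n=\dt\sum_{j=0}^{n-1}R^{2j}$. The Cauchy-Schwarz inequality gives $r_n^2\le S_n\,\dt\sum_ja_j^2$, and equality can be attained for $n=N$. With \eqref{small} we obtain
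\begin{equation}\label{size}
 \frac{R^{2N}-1}3\le KS_N\le\Gamma(\sigma)\le\Big(1+\frac2K+\frac1{\sigma K^2}\Big)R^{2N},\qquad\rho_*\le\max\{1,\Gamma(1)\}.
\end{equation}
Note that $R^N\to e^{KT}$ as $\dt\to0$. In this limit the critical value solves an explicit equation, the same for all methods.

\begin{proposition}\label{prop:limit}
As $\dt\to0$ with $K$ and $T$ fixed, $\rho_*$ tends to the largest positive root $\rho_0$ of
\begin{equation}\label{coth}
 \Omega\coth(\Omega T)=K+\frac K\rho,\qquad\Omega^2=K^2-\frac K\rho-\frac1{\rho^2},
\end{equation}
where $\Omega$ may be imaginary, and $\Omega\coth(\Omega T)$ means $1/T$ at $\Omega=0$. As $T\to\infty$ with $K$ fixed, $\rho_0\sim\left(\frac12+\frac1{4K}\right)e^{2KT}$.
\end{proposition}

To see this, maximize over $g$ to find that $\rho_*$ is the largest eigenvalue of the form
\[
 Kr_N^2+\dt\sum_n\left(KQr_n^2+2g_nr_n\right)\quad\text{relative to}\quad\dt\sum_n(a_n^2+g_n^2).
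\]
If $a$ and $g$ are viewed as step functions, this form is given by an integral operator. Its kernel converges boundedly, almost everywhere, to that of the form $Kr(T)^2+\int_0^T(Kr^2+2gr)\,dt$, where $\dot r=Kr+a$ and $r(0)=0$. The largest eigenvalues therefore converge. An eigenfunction of the limit with eigenvalue $\rho>0$ is characterized by
\[
 \rho a=p,\qquad\rho g=r,\qquad-\dot p=Kp+Kr+g,\qquad p(T)=Kr(T).
\]
Elimination gives $\ddot r=\Omega^2r$, $r(0)=0$ and $\dot r(T)=(K+K/\rho)r(T)$, which is \eqref{coth}. Finally, $\rho_0\ge\lim KS_N=(e^{2KT}-1)/2$. As $T\to\infty$ we thus have $\Omega=K-(1+o(1))/(2\rho_0)$ and $\coth(\Omega T)=1+(2+o(1))e^{-2KT}$. Substitution in \eqref{coth} gives $(K+\frac12)/\rho_0\sim2Ke^{-2KT}$, as claimed.

\section{Rate of convergence\label{sec:rate}}
In this section we count sweeps on problems that have a unique, nondegenerate minimizer. We use the norms $|u_n|^2=\sum_ib_i\|U_{i,n}\|^2$ and $\|\B u\|^2=\dt\sum_n|u_n|^2$. Let $\SK$ consist of the problems in $\PK$ with the following properties: $\U=\R^m$; $f$ and $h$ are twice continuously differentiable in $(x,u)$; the derivatives $f_u$, $f_{xu}$, $f_{uu}$, $h_{xu}$, $h_{uu}$ have norm at most $K$ at the stages of every discrete trajectory; and $J^\dt[\B u]-\frac K2\|\B u\|^2$ is convex. Let $\Nit(\eps)\le\infty$ be the least $k$ such that
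\[
 J^\dt[\B u^{(k)}]-\min J^\dt\le\eps\left(J^\dt[\B u^{(0)}]-\min J^\dt\right)
\]
for every sequence of sweeps $\B u^{(0)},\B u^{(1)},\dots$ with the given fixed weights.

\begin{theorem}\label{thm:rate}
Let $b_i>0$ for all $i$, and assume \eqref{step}. There are $c,C,T_0>0$, depending only on $K$, $A$ and $b$, such that the following holds for $T\ge T_0$ and $0<\eps\le1/2$.

(a) Every problem in $\SK$ has $\Nit(\eps)\le CR^{4N}\log(1/\eps)$ for $\rho=\sigma=\rho_*$, and $\Nit(\eps)\le CR^{2N}\log(1/\eps)$ for $\rho=\Gamma(1)$, $\sigma=1$.

(b) There is a problem in $\SK$, with $d=3$, $m=2$ and data depending only on $K$, that has $\Nit(\eps)\ge cR^{4N}\log(1/\eps)$ for every $\rho=\sigma>0$, and $\Nit(\eps)\ge cR^{2N}\log(1/\eps)$ for all $\rho,\sigma>0$.
\end{theorem}

\subsubsection*{Upper bounds}
Let $\rho\ge\Gamma(\sigma)$. Applying \eqref{descent} to controls that differ at a single step shows that $\Theta_n(v)\to-\infty$ as $|v|\to\infty$, so maximizers exist. By \eqref{one3} and \eqref{small}, $\|\lambda_n\|+4\le R(\|\lambda_{n+1}\|+4)$, whence $\|\lambda_n\|\le(K+4)R^N$. Differentiation of the stage equations bounds $f^\dt_u$, $f^\dt_{xu}$, $f^\dt_{uu}$, $h^\dt_{xu}$ and $h^\dt_{uu}$ by a constant at all points $(x_n,v)$. Consequently
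\[
 \Theta_n(u_n+w)\ge H_u^\dt(x_n,\lambda_{n+1},u_n)\cdot w-\frac M2|w|^2,\qquad M=C\left(R^N+\rho+\sigma R^{2N}\right).
\]
Maximizing over $w$, summing over $n$ and using strong convexity, we get
\[
 \Gap\ge\frac{\|\nabla J^\dt[\B u]\|^2}{2M}\ge\frac KM\left(J^\dt[\B u]-\min J^\dt\right).
\]
By Theorem \ref{thm:critical}(a), each sweep multiplies $J^\dt-\min J^\dt$ by at most $1-K/M$. By \eqref{size}, $M\le CR^{4N}$ for the first choice of weights and $M\le CR^{2N}$ for the second. This proves (a).

\subsubsection*{Lower bounds}
Take $x=(y,\bar y,\hat y)$, $\xi=0$, $u=(\alpha,\beta)$ and
\begin{gather*}
 \dot y=K(y+\alpha),\qquad\dot{\bar y}=K(\bar y\cos\beta+\hat y\sin\beta),\qquad\dot{\hat y}=0,\\
 h=\frac K2(\alpha^2+\beta^2),\qquad\Phi=\frac K3\left(\sqrt{1+y^2}-\bar y\right).
\end{gather*}
Here $\|f_x\|=K$, $f_{xx}=0$ and $\|\Phi_x\|+\|\Phi_{xx}\|\le K$. On every trajectory $\bar y=\hat y=0$. Writing $\alpha_n,\beta_n\in\R^s$ for the stage controls, we have $y_{n+1}=Ry_n+\dt K\omega\cdot\alpha_n$ and
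\[
 J^\dt[\B u]=\frac K2\|\B u\|^2+\frac K3\sqrt{1+y_N^2}.
\]
So the problem is in $\SK$, and its minimizer is $\B u=0$.

The function $\Theta_n$ splits into a part that depends on $\alpha$ and a part that depends on $\beta$. The first is a strictly concave quadratic. At a candidate $\beta'$ the second equals $-\frac K2(|\beta'|^2-|\beta_n|^2)-\frac\sigma2\|\Delta_nH_x\|^2$, so its maximizers satisfy $|\beta'|\le|\beta_n|$. Its Hessian is negative definite when $\B u$ and $\beta'$ are small. By the implicit function theorem, the sweep is a smooth map near its fixed point $\B u=0$. We exhibit three eigenvalues of its derivative. Let $\hat\omega_j=\omega_j/b_j$ and $m_0=\omega\cdot\hat\omega=|\hat\omega|^2=1+O(z)$.

Consider first the controls with $\beta=0$ for which every $\alpha_n$ is a multiple of $\hat\omega$. They form an invariant subspace of dimension $N$, on which the derivative of the sweep is $I-(J^\dt)''/(K+\rho K^2m_0)$. The linear functional $\B u\mapsto y_N$ is represented by a vector in this subspace of squared norm $K^2m_0S_N$. For $N\ge2$ we thus obtain the eigenvalues
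\[
 \nu_1=1-\frac{1+K^2m_0S_N/3}{1+\rho Km_0},\qquad\nu_2=1-\frac1{1+\rho Km_0}.
\]
Consider next $\beta_0$. At $\B u=0$ the $\bar y$-component of $\lambda_1$ is $KR^{N-1}/3$. To first order, the only nonzero component of $\Delta_0H_x$ is the $\hat y$-component $\Lambda\,\omega\cdot(\beta'-\beta_0)$, where $\Lambda=K^2R^{N-1}/3$. The direction $\beta_0=\hat\omega$ is therefore an eigenvector, with eigenvalue
\[
 \nu_3=1-\frac K{K+\sigma\Lambda^2m_0}.
\]

Let $\B u^{(0)}$ tend to $0$ along an eigenvector for $\nu_j$. The ratio of the errors in cost after $k$ sweeps and before them tends to $\nu_j^{2k}$. If $k=\Nit(\eps)$ is finite, then $\nu_j^{2k}\le\eps$ for $j=1,2,3$. In particular $\nu_1>-1$, which means that $\rho>KS_N/6-1/(2Km_0)$. Since $R^{2N}\ge1+KT$, \eqref{size} gives $\rho\ge cR^{2N}$ for $T\ge T_0$. Hence $1-\nu_2\le CR^{-2N}$. If $\sigma=\rho$, then also $1-\nu_3\le CR^{-4N}$. We increase $T_0$ so that these two bounds are at most $1/2$, and (b) follows from $\nu_j^{2k}\le\eps$.

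{\bf Remark.} {\it In this example the Hessian of $J^\dt$ lies everywhere between $K$ and $K+K^3m_0S_N/3$. Gradient descent with a suitable fixed step therefore needs only $O(R^{2N}\log(1/\eps))$ iterations. The sweep with $\sigma=\rho$ is slower because $\|\Delta_nH_x\|^2$ already carries a factor $\|\lambda\|^2$, of order $R^{2N}$, before it is multiplied by $\rho$.}

\section{The double well problem\label{sec:well}}
In this section we study the test problem of \cite{LiFr21}, with the parameter values used there, as a function of the horizon. The state $x=(q,p)$ starts at $(-1,0)$, the target is $x_f=(1,0)$, and
\begin{equation}\label{dwp}
 \dot q=p,\qquad\dot p=q-q^3-p+u,\qquad J[u]=5\|x(T)-x_f\|^2+\frac12\int_0^Tu^2\,dt .
\end{equation}
The energy $E=p^2/2+q^4/4-q^2/2$ satisfies
\begin{equation}\label{energy}
 \dot E=up-p^2\le u^2/4 .
\end{equation}
So $J$ is defined and smooth on $L^2(0,T)$. It has a global minimizer, because weak convergence of controls implies uniform convergence of states.

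Since $H_x$ does not depend on $u$, the weight $\sigma$ plays no role. In continuous time the sweep is
\[
 u\mapsto\frac{\lambda_2+\rho u}{1+\rho}=u-\frac{\nabla J[u]}{1+\rho},
\]
where $\lambda_2$ is the second component of the adjoint. For the symplectic Euler method the same formula holds with $J^\dt$ in place of $J$. At a minimizer $J''$ is positive semidefinite. The linearized sweep there has spectral radius at most one if and only if
\[
 \rho\ge\rho_c:=\|J''\|/2-1 .
\]

\begin{theorem}\label{thm:well}
Let $\gamma=(5-\sqrt5)/10$. There is $c>0$ such that, for each $\eps>0$ and all sufficiently large $T$, every global minimizer of \eqref{dwp} satisfies
\[
 c\,e^{\gamma T}\le\rho_c\le e^{(\gamma+\eps)T},
\]
and for every $\rho>0$ the linearized sweep has spectral radius at least $1-c^{-1}e^{-\gamma T}$. The same holds for the symplectic Euler discretization when $N$ is sufficiently large, depending on $T$ and $\eps$.
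\end{theorem}

Without control, the wells $(\pm1,0)$ have eigenvalues $(-1\pm i\sqrt7)/2$. The saddle $(0,0)$ has eigenvalues $\kappa=(\sqrt5-1)/2$ and $-1-\kappa$. Put $L=\gamma T$ and $\eta=e^{-L/2}$. The value of $\gamma$ is such that
\[
 T=2L+L/\kappa .
\]
Below, $c$ and $C$ denote positive constants independent of $T$ and of the minimizer.

\subsubsection*{The optimal cost}
We use the completion of the square familiar from the theory of noise induced transitions \cite{FrWe}: by \eqref{energy}, $u^2/2=(u-2p)^2/2+2\dot E$. If $q(t_*)=0$, it follows that
\begin{equation}\label{square}
 J[u]-\frac12=p(t_*)^2+\frac12\int_0^{t_*}(u-2p)^2dt+\frac12\int_{t_*}^Tu^2dt+5\|x(T)-x_f\|^2 .
\end{equation}
Let $w(t)$ be the position along the right branch of the unstable manifold of the saddle. Its energy is negative, so it tends to $x_f$. The function $w$ and its first two derivatives are $O(e^{\kappa t})$ as $t\to-\infty$. Likewise $w-1$ and its first two derivatives are $O(e^{-t/2})$ as $t\to\infty$.

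On $[T/2,T]$ take $q(t)=w(t-T+L)$, and modify it by cutoff functions on the first and last unit intervals so that $q=0$ near $T/2$ and $q=1$ near $T$. As $T/2-L=L/(2\kappa)$, both modifications have size $O(\eta)$. Extend $q$ by $q(t)=-q(T-t)$ and define $u$ by \eqref{dwp}. Then $\int_{T/2}^Tu^2dt\le C\eta^2$, and $u(t)-2p(t)=-u(T-t)$ for $t\le T/2$. By \eqref{square}, $\min J\le\frac12+C\eta^2$.

From now on $u$ is a global minimizer and $T$ is large. Since $J[u]<5$, we have $q(T)>0$, so a time $t_*$ exists. The adjoint satisfies $\lambda(T)=-10(x(T)-x_f)$, and $u=\lambda_2$. From \eqref{square},
\begin{equation}\label{near}
 \|x(t_*)\|+\|u-2p\|_{L^2(0,t_*)}+\|u\|_{L^2(t_*,T)}+\|\lambda(T)\|\le C\eta,\qquad1\le\|u\|^2_{L^2}\le2 .
\end{equation}
By \eqref{energy}, $\|x(t)\|\le C$ on $[0,T]$. For $v\in L^2$ let $y^v$ solve $\dot y=f_x(x(t))y+(0,v)^T$, $y(0)=0$. The second variation is
\begin{equation}\label{hess}
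 J''(v,v')=\int_0^Tvv'\,dt+10\,y^v(T)\cdot y^{v'}(T)+6\int_0^T\lambda_2\,q\,y_1^vy_1^{v'}\,dt .
\end{equation}

\subsubsection*{Lower bound}
An exponentially small terminal adjoint generates a control of unit size, so the final state must be exponentially sensitive to the control. Indeed, the adjoint equation gives
\[
 \lambda(T)\cdot y^u(T)=\int_0^T\lambda_2u\,dt=\|u\|_{L^2}^2\ge1,
\]
and therefore $Y:=\|y^u(T)\|\ge c/\eta$.

There is a control $v$, supported in $[T-1,T]$, such that $y^v(T)=y^u(T)/Y$ and both $v$ and $y^v$ are bounded by $C$. To obtain it, take for $y_1^v$ the cubic with the required values and slopes at $T-1$ and $T$, and read off $v$ from the equation. On $[T-1,T]$ we have $\|\lambda\|\le C\eta$ and $\|y^u\|\le C(Y+1)$. So for large $T$, \eqref{hess} gives
\[
 J''(u,v)\ge10Y-C-C\eta(Y+1)\ge Y,\qquad J''(v,v)\le C .
\]
The Cauchy-Schwarz inequality for the semidefinite form $J''$ now yields $Y^2\le CJ''(u,u)\le2C\|J''\|$. Hence $\|J''\|\ge c\eta^{-2}=ce^{\gamma T}$.

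\subsubsection*{Upper bound}
Fix a small $\delta>0$. Only constants with a subscript $\delta$ depend on it. Consider the two arcs
\[
 Z(t)=x(t_*+t),\quad0\le t\le T-t_*,\qquad\text{and}\qquad Z(t)=(q,-p)(t_*-t),\quad0\le t\le t_* .
\]
Each solves the state equation with some control $\varphi$, namely $u(t_*+t)$ for the first and $(u-2p)(t_*-t)$ for the second. By \eqref{near}, $\|\varphi\|_{L^2}\le C\eta$, and each arc starts within $C\eta$ of the saddle and ends, at a time $t_3$, within $C\eta$ of a well. Extend $\varphi$ by zero beyond $t_3$.

Let $t_1$ be the first time at which $\|Z\|=\delta$. By \eqref{energy}, $E(Z(t_1))\le C\eta^2$. As $T\to\infty$, the point $Z(t_1)$ therefore approaches the compact set $\{\|x\|=\delta,\ E\le0\}$. Every uncontrolled orbit from this set has negative energy at positive times, and tends to a well by LaSalle's principle. By compactness there is a time $C_\delta$ at which all these orbits have $E<-\frac14+\delta^2$, and until which they keep a distance $2c_\delta>0$ from the wells.

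Put $t_2=t_1+C_\delta$. For large $T$, continuous dependence shows that $Z$ keeps a distance $c_\delta$ from the wells on $[t_1,t_2]$, so that $t_2<t_3$, and that $E(Z(t_2))<-\frac14+2\delta^2$. By \eqref{energy}, $Z$ then stays within $C\delta$ of one well on $[t_2,t_3]$. Measure the distance $D$ to this well in a norm for which the linearization is $-\frac12I$ plus a skew operator. Then $\dot D\ge-(\frac12+C\delta)D-C|\varphi|$, and hence
\[
 C\eta\ge D(t_3)\ge c\,c_\delta\,e^{-(1/2+C\delta)(t_3-t_2)}-C\eta .
\]
For large $T$ this gives $t_3-t_2\ge L-C\delta T$.

Thus $[0,T]$ consists of two intervals of length $C_\delta$ and three intervals on which $x$ is within $C\delta$ of the left well, the saddle and the right well respectively. The intervals at the wells are the first and the last, and each has length at least $L-C\delta T$. In norms adapted to the equilibria, solutions of $\dot y=f_xy$ grow at rate at most $-\frac12+C\delta$ near a well and at most $\kappa+C\delta$ near the saddle. Let $g$ be continuous, with $g(0)=0$, slope $\kappa$ on $(L,T-L)$ and slope $-\frac12$ elsewhere. Then $|g|\le L/2$ and $g(T)=0$. For large $T$ the propagator $\Psi$ of $\dot y=f_xy$ satisfies
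\[
 \|\Psi(t,t')\|\le e^{g(t)-g(t')+C\delta T},\qquad0\le t'\le t\le T .
\]
As $\lambda(t)=\Psi(T,t)^T\lambda(T)$, we obtain for $\|v\|_{L^2}\le1$
\[
 \|y^v(t)\|\le\sqrt T\,e^{g(t)+L/2+C\delta T},\qquad\|\lambda(t)\|\le Ce^{-g(t)-L/2+C\delta T}.
\]
Both $\|y^v(T)\|^2$ and $\|\lambda(t)\|\,\|y^v(t)\|^2$ are therefore at most $CTe^{L+C\delta T}$. By \eqref{hess}, $\|J''\|\le e^{(\gamma+C\delta)T}$ for large $T$. Since $\delta$ is arbitrary, the upper bound follows.

\subsubsection*{Spectral radius and discretization}
By \eqref{hess}, $J''-I$ is an integral operator with a continuous kernel. It is compact, so $1$ belongs to the spectrum of $J''$. The spectral radius of the linearized sweep is thus at least $1-1/(1+\rho)$. It exceeds one for $\rho<\rho_c$, so it is at least $1-1/(1+\rho_c)$ for every $\rho$. This proves the theorem in continuous time.

Now fix $T$, and let $u^\dt$ be global minimizers for the symplectic Euler method, viewed as step functions. They are bounded in $L^2$, since $J^\dt[0]=20$. Every sequence $\dt\to0$ has a subsequence along which $u^\dt$ converges weakly to some $u$, and then $\int_0^tu^\dt$ converges uniformly in $t$. The control enters additively, so Gr\"onwall's lemma gives uniform convergence of the states, and then of the adjoints and propagators. The limit $u$ is a global minimizer, because $J[u]\le\liminf J^\dt[u^\dt]\le\lim J^\dt[v^\dt]=J[v]$ for any $v$ with cell averages $v^\dt$.

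The kernel of $(J^\dt)''-I$ is formed from the discrete states, adjoints and propagators as in \eqref{hess}, with a sum in place of the integral. It converges uniformly to the kernel of $J''-I$. Hence $\|(J^\dt)''\|\to\|J''\|$. Moreover the diagonal entries of $(J^\dt)''$ tend to $1$, so its least eigenvalue is eventually at most $2$. The bounds in continuous time hold for every minimizer. If we use them with $\eps/2$ and decrease $c$, they therefore carry over to all sufficiently large $N$. This completes the proof.

\section{Summary\label{sec:summary}}
For symplectic Runge-Kutta pairs with positive weights and small step size, the convergence theorem of \cite{LiFr21} holds for every $\rho>\rho_*$ and fails for every $\rho<\rho_*$, where $\rho_*$ is the fixed point of \eqref{Gamma}. On the strongly convex class $\SK$ and for long horizons, the best fixed $\rho$ needs of the order of $R^{4N}$ sweeps in the worst case, with $R^N\to e^{KT}$ as $\dt\to0$. Giving the adjoint defect unit weight reduces this to $R^{2N}$, which no fixed pair of weights can improve. In the double well problem the threshold for linear stability grows exponentially with the horizon, at the rate $(5-\sqrt5)/10$. This last result is asymptotic and does not give the value of the threshold at $T=6$. Our lower bounds concern fixed weights and the unaccelerated iteration. They do not cover weights that vary between sweeps, or the Anderson acceleration used in \cite{LiFr21}.

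\section*{Appendix}
Here we prove Lemma \ref{lem:step}. We may assume that $\|y\|=1$. The constants in the $O$-terms depend only on $A$ and $b$, and \eqref{step} says that $\dt+z\le\dt_0$.

Let $Y_i$ be the derivative of the stage value $X_i$ with respect to $x$ in the direction $y$, and let $W_i=K^{-1}f_x(X_i,V_i)Y_i$. Then
\[
 Y_i=y+z\sum_ja_{ij}W_j,\qquad y^+=y+z\sum_ib_iW_i,\qquad\|W_i\|\le\|Y_i\|=1+O(z).
\]
We measure the departure from the extremal case $f_x=KI$ by
\[
 \delta_i=\|Y_i\|-y\cdot W_i\ge\|Y_i\|-\|W_i\|\ge0,\qquad D=\sum_ib_i\delta_i=O(1).
\]
Because the weights are positive, $\delta_i=O(D)$. The part of $W_i$ orthogonal to $y$ has squared norm at most
\[
 \|Y_i\|^2-(y\cdot W_i)^2\le2\|Y_i\|\delta_i=O(D).
\]
So the parts of $Y_i$ and $y^+$ orthogonal to $y$ have squared norm $O(z^2D)$, while their components along $y$ are $1+O(z)$. It follows that
\[
 \|Y_i\|=y\cdot Y_i+O(z^2D)=1+z\sum_ja_{ij}\|Y_j\|+O(zD).
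\]
Inverting $I-zA$ gives $\|Y_i\|=\psi_i+O(zD)$. In the same way,
\[
 \|y^+\|=1+z\sum_ib_i(\|Y_i\|-\delta_i)+O(z^2D)=R-zD\,(1+O(z)).
\]
This proves \eqref{one1} for small $\dt_0$, and shows that
\begin{equation}\label{loss}
 R^2-\|y^+\|^2=zD\,(2+O(z)).
\end{equation}

Next let $F_i=f_{xx}(X_i,V_i)[Y_i,Y_i]$. By \eqref{tradeoff},
\[
 \|F_i\|\le K(\|Y_i\|-\|W_i\|)\|Y_i\|\le K\delta_i(1+O(z)).
\]
The second derivatives $Z_i$ of the stage values in the direction $y$ satisfy $Z_i=\dt\sum_ja_{ij}(F_j+f_x(X_j,V_j)Z_j)$, so $Z_i=O(zD)$. With derivatives of $f$ and $h$ evaluated at $(X_i,V_i)$, we find
\begin{align*}
 \dt\|f^\dt_{xx}[y,y]\|&=\dt\Big\|\sum_ib_i(F_i+f_xZ_i)\Big\|\le zD\,(1+O(z)),\\
 \dt h^\dt_{xx}[y,y]&=\dt\sum_ib_i\left(h_{xx}[Y_i,Y_i]+h_x\cdot Z_i\right)\le zQ+O(z^2D).
\end{align*}
Since $\|\lambda\|\le P$ and $z\le\dt P$, these combine to
\[
 -\dt H^\dt_{xx}[y,y]\le zQ+PzD\,(1+O(z+\dt)).
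\]
Comparison with \eqref{loss} proves \eqref{one2} for small $\dt_0$.

Finally, for every unit vector $y$,
\[
 (\lambda+\dt H_x^\dt)\cdot y=\lambda\cdot y^+-\dt\sum_ib_ih_x\cdot Y_i\le R\|\lambda\|+z+O(z^2).
\]
The right side is at most $R\|\lambda\|+2z$. Since $Q=1+O(z)$, it is also at most $RP+zQ+O(z^2)$. By \eqref{small}, $(R^2-R)P\ge zK/2=z^2/(2\dt)$, which exceeds the $O(z^2)$ term for small $\dt_0$. This proves \eqref{one3}.

\end{document}
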